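# The limit of MLE for uniform mixtures when the mixing distribution is not identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous, piecewise monotone density with bounded support is a mixture of uniform distributions in infinitely many ways. We prove that the maximum likelihood estimator discriminates among them: its mixing distribution approaches the solutions of an optimal transport problem between the rising and the falling parts of the density. If the scale parameters are bounded below by $\exp(-n^d)$, $0<d<1$, this happens if and only if the number of components tends to infinity and is $o(n)$. The same transport problem gives the exact constant for Kullback–Leibler approximation by finite uniform mixtures.

## 1 Introduction

Write $U(s,t)$ for the uniform distribution on $[s,t]$ and consider the identity of Everitt and Hand (1981),
$$\tfrac13U(-1,1)+\tfrac23U(-2,2)=\tfrac12U(-2,1)+\tfrac12U(-1,2).$$
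The two sides pair the same four endpoints in different ways. We call the left side *nested* and the right side *staggered*.

A continuous density offers many more choices. For $q>0$ let $f$ be the density
$$f(x)=\begin{cases}u\cdot 2x,&0\le x\le 1/2,\\ u\cdot(2-2x)^q,&1/2\le x\le1,\end{cases}\tag{1.1}$$
where $u$ is the normalizing constant. For $0<y<u$, let $s(y)$ be the point of the rising side where $f=y$. Let $t(y)$ be the point of the falling side where $f=y$ (nested) or where $f=u-y$ (staggered). In both cases
$$f(x)=\int_0^u 1_{[s(y),t(y)]}(x)\,dy,$$
so $f$ is a mixture of uniform distributions. Every measure-preserving matching of the levels on the two sides gives another representation.

Now fit a mixture of $M_n$ uniform distributions to a sample of size $n$ by maximum likelihood. To keep the likelihood bounded we require, as in Tanaka and Takemura (2005), that each half-length be at least $c_n=\exp(-n^d)$. Which representation does the estimator approach as $M_n\to\infty$?

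All representations have the same likelihood, so one might expect no definite answer. However, they cannot be discretized equally well, and the likelihood detects the difference. For (1.1) we prove that, whenever $M_n\to\infty$ and $M_n=o(n)$, the estimator converges almost surely to the nested representation if $q>1/2$ and to the staggered one if $q<1/2$. In general it pairs rising points $s$ with falling points $t$ so as to minimize the total cost
$$\left\{\frac1{f(s)|f'(s)|}+\frac1{f(t)|f'(t)|}\right\}^{1/3}.$$

Earlier consistency theorems stop at the set of all true parameters. This is the case for Redner (1981) and Tanaka and Takemura (2005, 2006), who fix the number of components; see Chen (2017) for a review. Sieve theory (Geman and Hwang (1982), Genovese and Wasserman (2000)) allows the number to grow, but concerns the density. For infinite mixtures, Nguyen and Nguyen (2026) study which restrictions make normal location-scale mixtures identifiable. Le, Bariletto, Rinaldo and Ho (2026) show that many common kernels are not identifiable, and that the mixing distribution which generated the data then cannot be recovered in the worst case. To our knowledge, the limit of the estimator inside such a class of equivalent representations has not been determined before.

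Section 2 sets up the transport problem, and Section 3 states the results. Section 4 compares them with histograms and describes what remains open. The two theorems are proved in Appendix A.

## 2 Preliminaries on representations of a density by uniform mixtures

A mixing distribution is a probability measure $G$ on $\{(s,t):s<t\}$. Its density is
$$f(x;G)=\int\frac{1_{[s,t]}(x)}{t-s}\,dG(s,t).$$
We write $\mathcal G_M$ for the mixing distributions with at most $M$ atoms, and $\operatorname{dist}$ for the Prokhorov distance on the plane, which metrizes weak convergence.

The observations $x_1,x_2,\dots$ are independent with density $f$. The following two conditions are assumed throughout.

**Condition 1.** $f$ is continuous on $\mathbb R$, positive on $(0,1)$ and zero elsewhere.

**Condition 2.** There is a finite set $Z\subset[0,1]$, containing $0$ and $1$, such that $f'$ exists, is continuous and does not vanish on $O=[0,1]\setminus Z$.

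Thus $f$ may have any finite number of modes. Put $u=\max f$ and $d\mu_\pm=\max(\pm f',0)\,dx$.

**Definition 2.1** (pairing). A pairing is a measure $\pi$ on $\{s<t\}$ with first marginal $\mu_+$ and second marginal $\mu_-$. We associate with it the measure $dG_\pi=(t-s)\,d\pi$.

For a pairing,
$$\pi\{s\le x\le t\}=\mu_+([0,x])-\mu_-([0,x))=f(x).$$
Hence $G_\pi$ is a mixing distribution with density $f$. Pairings exist: for every $y>0$, join the two ends of each interval of $\{f>y\}$. Up to normalization, pairings are the directional couplings of Nutz and Wang (2022), and this nested pairing is the coupling they study.

Define
$$w=\frac1{f|f'|}\ \text{ on }O,\qquad W(s,t)=\{w(s)+w(t)\}^{1/3}\ \text{ on }O\times O,$$
and put $W=0$ elsewhere.

**Definition 2.2** (optimal pairing). Let
$$C=\min_\pi\int W\,d\pi,$$
where $\pi$ ranges over all pairings. A minimizer is called optimal, and $T^*=\{G_\pi:\pi\text{ is optimal}\}$.

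The pairings form a weakly compact set, because a coupling of the mutually singular measures $\mu_\pm$ gives no mass to the diagonal. Since $W$ is lower semicontinuous, the minimum is attained and $T^*$ is compact. The quantity
$$H=\int w^{1/3}\,d(\mu_++\mu_-)=\int_0^1\left(\frac{f'^2}{f}\right)^{1/3}dx$$
is finite, since Jensen's inequality bounds it by $(2\int|(\sqrt f)'|)^{2/3}$. Comparing $W$ with $w(s)^{1/3}+w(t)^{1/3}$ gives
$$2^{-2/3}H\le C<H.\tag{2.1}$$

## 3 Main results

The first theorem concerns approximation. Let $\mathrm{KL}(G)=\int f(x)\log\{f(x)/f(x;G)\}\,dx$.

**Theorem 3.1.** *We have*
$$\lim_{M\to\infty}M^2\inf_{G\in\mathcal G_M}\mathrm{KL}(G)=\frac{C^3}{24}.$$
*If $G_M\in\mathcal G_M$ and $M^2\,\mathrm{KL}(G_M)\to C^3/24$, then $\operatorname{dist}(G_M,T^*)\to0$.*

Let $\hat G_n$ maximize $\prod_{i\le n}f(x_i;G)$ over those $G\in\mathcal G_{M_n}$ whose atoms satisfy $t-s\ge2c_n$. The maximum is attained, since the likelihood is upper semicontinuous for closed intervals and the search can be confined to a compact set. We impose the following condition, which holds for $c_n=c_0\exp(-n^d)$, $0<d<1$.

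**Condition 3.** $\gamma_n=\log(1/c_n)$ satisfies $\gamma_n/(\log n)^2\to\infty$ and $\gamma_n/n\to0$.

Let $N_n(\epsilon)$ be the number of components of $\hat G_n$ of length greater than $\epsilon$.

**Theorem 3.2.** *Assume Condition 3. With probability one, for every choice of the maximizers,*
$$\operatorname{dist}(\hat G_n,T^*)\to0\quad\Longleftrightarrow\quad M_n\to\infty\ \text{ and }\ M_n/n\to0 .$$
*When these conditions hold,*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\left|\frac{N_n(\epsilon)}{K_n}-1\right|=0,\qquad K_n=\min\left\{M_n,\ C\Big(\frac{n}{12\gamma_n}\Big)^{1/3}\right\}.\tag{3.1}$$

No relation between $M_n$ and $c_n$ is required. In particular the theorem covers $M_n\gamma_n/n\to\infty$, where components placed on single observations drive the maximized mean log likelihood to infinity.

For a unimodal density the transport problem can be solved explicitly. Points of the two sides are matched according to the rank of $f|f'|$.

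**Proposition 3.1.** *Suppose that $f$ increases on $[0,z]$ and decreases on $[z,1]$. A pairing $\pi$ is optimal if and only if, for all $y,y'>0$,*
$$\pi\{w(s)>y,\ w(t)>y'\}=\min\big(\mu_+\{w>y\},\ \mu_-\{w>y'\}\big).\tag{3.2}$$
*In the following cases the optimal pairing is unique.*

1. *If $f^2$ is strictly convex on both sides of $z$, or strictly concave on both, it is the nested pairing $f(t)=f(s)$.*
2. *If $f^2$ is strictly convex on one side and strictly concave on the other, it is the staggered pairing $f(t)=u-f(s)$.*

**Proof:** We use the rearrangement argument of Cambanis, Simons and Stout (1976). Every coupling of $\mu_+$ and $\mu_-$ is now a pairing. From
$$a^{1/3}+b^{1/3}-(a+b)^{1/3}=\frac29\int_0^a\!\!\int_0^b(y+y')^{-5/3}\,dy'\,dy$$
we obtain
$$\int W\,d\pi=H-\frac29\int_0^\infty\!\!\int_0^\infty\frac{\pi\{w(s)>y,\ w(t)>y'\}}{(y+y')^{5/3}}\,dy'\,dy .$$
The left side of (3.2) never exceeds the right side. Equality holds for all $y,y'$ if we couple $w(s)$ and $w(t)$ by their quantiles and then draw $s$ and $t$ from their conditional distributions. So $\pi$ is optimal exactly when (3.2) holds almost everywhere, and by right continuity this means everywhere.

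The map $f$ carries each of $\mu_\pm$ to Lebesgue measure on $(0,u)$. On a side where $f^2$ is strictly convex, $w=2/|(f^2)'|$ is a strictly decreasing function of the level $f$. On a side where $f^2$ is strictly concave, it is strictly increasing. Therefore (3.2) forces the two levels to be equal in case 1 and to sum to $u$ in case 2. ∎

Together with Theorem 3.2, this proves the claim made about (1.1).

## 4 Some discussions

The nearest classical relative of Theorem 3.1 is the cube-root formula of high-resolution quantization (Bennett (1948), Panter and Dite (1951)). Versions for histograms with variable cells were given by Kogure (1987) and Kanazawa (1992). In our notation, that formula gives the error $H^3/(24M^2)$ for $M$ disjoint cells. The idea of identifying the limit of optimal configurations through a limiting variational problem also comes from quantization; see Bouchitté, Jimenez and Rajesh (2002).

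The new feature here is that one overlapping component supplies two jumps of equal size at distant places. The problem is then no longer local, and a transport cost replaces the integral $H$. By (2.1), $M$ components are worth $(H/C)^{3/2}M$ histogram cells, and this factor lies in $(1,2]$. It equals $2$ for symmetric unimodal densities.

For example, every triangular density on $[0,1]$ with an interior mode has
$$C=\int_0^2(2y)^{-1/3}\,dy,\qquad C^3=\frac{27}4 .$$
The least divergence is therefore asymptotic to $9/(32M^2)$. With $c_n=\exp(-n^d)$, the effective number of components in (3.1) stops growing with $M_n$ once it reaches $(9n^{1-d}/16)^{1/3}$.

The results have three limitations. First, $T^*$ depends on $f$ alone, so it need not contain the mixing distribution that generated the data. Second, we have excluded jumps of $f$, which create exact ties. A decreasing density with $M$ steps is a mixture both of $M$ nested intervals and of $M$ disjoint ones. Third, $T^*$ can have several elements, for instance when $f|f'|$ rises and then falls on both sides of the mode. Every limit point of $\hat G_n$ then still comes from a pairing that satisfies (3.2), but we do not know whether a higher-order effect singles out one of them.

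## A Appendix: Proofs of the theorems

Sections A.1 and A.2 are deterministic and prove Theorem 3.1. Sections A.3 and A.4 reduce Theorem 3.2 to them.

Let $\mathcal U_k$ be the set of sums of at most $k$ terms $h1_J$, where $h>0$ and $J$ is a nonempty bounded interval of any type. We call $h$ the *height* and $h|J|$ the *weight* of the term. The total weight is unrestricted. The *height measure* of a collection of terms has, for each term, an atom of mass $h$ at the pair of endpoints of $J$.

The connected components of $O$ are called *pieces*. The set $O_\delta$ consists of the points of $O$ at distance greater than $\delta$ from $Z$. Put
$$\phi(x,y)=x\log\frac xy-x+y,\qquad I_B(g)=\int_B\phi(f,g)\,dx,\qquad I=I_{[0,1]}.$$
We use the following elementary facts.

- $\phi(x,y)\ge(\sqrt x-\sqrt y)^2$.
- $\phi(x,y)\le2(\sqrt x-\sqrt y)^2$ if $y\ge x$.
- $\phi(x,y+\eta)\le\phi(x,y)+\eta$ for $\eta\ge0$.
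- $\phi(x,y)\sim(x-y)^2/(2x)$ as $y/x\to1$.

### A.1 The upper bound

**Lemma A.1.** *For large $k$ there is $g_k^*\in\mathcal U_k$, vanishing outside $[0,1]$, such that $k^{-3}\le g_k^*\le u+1$ on $[0,1]$ and $\limsup k^2I(g_k^*)\le C^3/24$.*

**Proof:** Fix an optimal $\pi$ and small $\epsilon,\delta>0$. Divide $O_\delta$ into finitely many intervals on each of which $\sup w\le(1+\epsilon)\inf w$, and call them regular cells. Together with the one-sided $\delta$-neighborhoods of the points of $Z$, they divide $[0,1]$ into cells $D_1,D_2,\dots$.

Consider the pairs $m=(i,j)$ with $p_m=\pi(D_i\times D_j)>0$. For such a pair $f$ rises on $D_i$, falls on $D_j$, and $D_i$ lies to the left of $D_j$. Split each cell into subintervals, one for each pair $m$ involving it, over which $f$ varies by $p_m$. This assigns to $m$ two intervals $A_m\subset D_i$ and $A_m'\subset D_j$. The function
$$f_m(x)=\int_0^xf'\,1_{A_m\cup A_m'}$$
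rises from $0$ to $p_m$ on $A_m$ and returns to $0$ on $A'_m$. Moreover $f=\sum f_m$.

Let $Q_m$ be a nondecreasing map of $[0,p_m]$ into itself which fixes both ends and takes at most $k_m+1$ values. Then $Q_m(f_m)\in\mathcal U_{k_m}$. The sum $g=\sum Q_m(f_m)$ satisfies $g-f=Q_m(f_m)-f_m$ on $A_m\cup A_m'$. We shall choose $Q_m$ and $a_m>0$ so that, as $k_m\to\infty$,
$$I_{A_m\cup A_m'}(g)\le(1+o(1))\frac{a_m^3}{24k_m^2}.\tag{A.1}$$

If both cells are regular, let $Q_m$ round to the nearest multiple of $p_m/k_m$. Then $\int_0^{p_m}(Q_m(y)-y)^2\,dy=p_m^3/(12k_m^2)$. The substitution $y=f_m(x)$ gives (A.1) with
$$a_m=(1+\epsilon)\int_{D_i\times D_j}W\,d\pi.$$

Otherwise, let $l_m$ be the length of $A_m\cup A_m'$ and let $V_m$ be the variation of $\sqrt f$ on it. Cut each of $A_m$ and $A_m'$ into $\lfloor k_m/2\rfloor$ parts with equal increments of $\sqrt f$. Let $Q_m$ round upward to the set of values taken by $f_m$ at the ends of these parts. Then
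$$0\le\sqrt g-\sqrt f\le V_m/\lfloor k_m/2\rfloor\quad\text{on }A_m\cup A_m',$$
and (A.1) holds with $a_m=6(l_mV_m^2)^{1/3}$.

For pairs of the second kind, the union of the sets $A_m\cup A'_m$ has $|f'|dx$-measure at most $2\int_{O\setminus O_\delta}|f'|$. Since $f'\ne0$ on $O$, its length tends to zero with $\delta$. By Hölder's inequality, these pairs satisfy
$$\sum a_m\le6\Big(\sum l_m\Big)^{1/3}\Big(\int|(\sqrt f)'|\Big)^{2/3}\le\epsilon$$
when $\delta$ is small. So the sum $a$ of all the $a_m$ is at most $(1+\epsilon)C+\epsilon$.

Take $k_m=\lfloor(k-1)a_m/a\rfloor$ and add $k^{-3}1_{[0,1]}$ to $g$. The result belongs to $\mathcal U_k$, is at most $u+o(1)$, and has $I\le(1+o(1))a^3/(24k^2)$. Finally let $\epsilon\to0$ slowly with $k$. ∎

### A.2 The lower bound and the case of equality

**Lemma A.2.** *Let $B_n\subset[0,1]$ be closed intervals with $|B_n|\to1$, let $0\le\tau_n\to0$, and let $g_n$ be a given sum of at most $k_n$ terms. Suppose that $E_n=I_{B_n}(g_n\vee\tau_n)\to0$. Then*
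$$\liminf k_n^2E_n\ge C^3/24.\tag{A.2}$$
*If $k_n^2E_n\to C^3/24$, the following also hold.*

1. *Every subsequence has a further subsequence along which we can select terms of $g_n$, supported in $[0,1]$, whose height measure converges weakly to an optimal pairing.*
2. *For each $\epsilon>0$ there is $\delta>0$, depending only on $f$ and $\epsilon$, such that for large $n$ at least $(1-\epsilon)k_n$ terms have length greater than $\delta$.*

**Proof:** Write $k=k_n$. We intersect all intervals with $B_n$ and use right-continuous versions. The first three steps modify the function without increasing the number of terms. At each stage $g$ denotes the current function and $d(v)$ its jump at $v$.

*Step 1. Removing jumps of the wrong sign.* Call a point a knot if it is an endpoint of a term, an end of $B_n$, or a point of $Z\cap B_n$. Knots of the last two kinds are fixed in this step.

Suppose that another knot $v$ has $d(v)f'(v)<0$, and let $v_-<v<v_+$ be its neighboring knots. Move all endpoints located at $v$ to a common position $x\in[v_-,v_+]$. Let $y_-$ and $y_+$ be the values of $g\vee\tau_n$ to the left and right of $v$. They are positive because the error $I_{B_n}(g\vee\tau_n)$ is finite. The derivative of the error with respect to $x$ is
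$$f(x)\log(y_+/y_-)+y_--y_+ .$$
This is nonincreasing, so the error is concave in $x$. We can therefore merge $v$ with one of its neighbors without increasing the error.

After finitely many mergers, $g$ is monotone in the same direction as $f$ on each piece, within the interior of $B_n$. Its error is at most $E_n$, so $g\to f$ in measure. By monotonicity, the convergence is locally uniform on $O$.

By induction on the mergers, no remaining knot lies strictly between the original and the current position of an endpoint. Thus $g$ is constant between these positions. Since $f$ is constant on no subinterval of $[0,1]$, all endpoints have moved by $o(1)$, uniformly.

*Step 2. The cost of a jump.* Fix $\delta>0$. For a jump point $v\in O_\delta$, let $Y_v$ be the open interval between $g(v-)$ and $g(v)$. Let $X_v$ be its preimage under $f$ in the piece containing $v$. For large $n$, $f$ maps $X_v$ onto $Y_v$, and $X_v$ lies within $o(1)$ of $v$, uniformly in $v$.

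By monotonicity the sets $X_v$ are disjoint, and $g$ takes no value in $Y_v$ on $X_v$. Hence
$$I_{X_v}(g\vee\tau_n)\ge(1-o(1))\,\frac{w(v)}2\int_{Y_v}\min_{y'\notin Y_v}(y-y')^2\,dy=(1-o(1))\,\frac{w(v)|d(v)|^3}{24}.$$
Summing over $v$ gives
$$\sum_{v\in O_\delta}w(v)|d(v)|^3\le(24+o(1))E_n.\tag{A.3}$$

Choose $\delta_n\to0$ so slowly that (A.3) holds for $\delta=\delta_n$, that $O_{\delta_n/2}\subset B_n$, and that $\sup_{O_{\delta_n/2}}|g-f|\to0$. Move each endpoint outside $O_{\delta_n}$ to the nearest point of $Z$, and discard terms of length zero. Call the resulting collection $\mathcal A$.

Now (A.3) holds with the sum taken over all of $O$. The new $g$ converges uniformly to $f$ and is monotone on each piece. So the positive and negative parts of its jump measure converge weakly to $\mu_+$ and $\mu_-$.

*Step 3. Removing cancellations.* Suppose that the terms $h1_{[s,v)}$ and $h'1_{[v,t)}$ both occur. Subtract $\min(h,h')$ from both heights and add the term $\min(h,h')1_{[s,t)}$. This preserves $g$ and does not increase the number of terms. It reduces the number of terms with an endpoint at $v$, and no point becomes a left or a right endpoint that was not one before.

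Treating the points $v$ in turn, we reach a collection
$$\mathcal A'=\{h_m1_{[s_m,t_m)}\}$$
in which no point is both a left and a right endpoint. Thus $|d(v)|=\sum_{m\sim v}h_m$, where $m\sim v$ means that $v\in\{s_m,t_m\}$. The marginals of the height measure $\pi_n$ of $\mathcal A'$ converge to $\mu_\pm$. Passing to a further subsequence of any given one, we may assume that $\pi_n$ converges to a pairing $\pi$.

*Step 4. Proof of (A.2).* Put $\xi_m=kh_mW(s_m,t_m)$, and append zeros to obtain exactly $k$ numbers. By (A.3),
$$\frac1k\sum_m\xi_m^3\le k^2\sum_{v\in O}w(v)\sum_{m\sim v}h_m^3\le k^2\sum_{v\in O}w(v)\Big(\sum_{m\sim v}h_m\Big)^3\le(24+o(1))k^2E_n.\tag{A.4}$$
By lower semicontinuity,
$$\liminf\frac1k\sum_m\xi_m=\liminf\int W\,d\pi_n\ge\int W\,d\pi\ge C.\tag{A.5}$$
Jensen's inequality now gives (A.2). In particular $k\to\infty$.

*Step 5. The case of equality.* Suppose that $k^2E_n\to C^3/24$. Then $\pi$ is optimal, $k^{-1}\sum\xi_m\to C$, and every member of (A.4) tends to $C^3$. For $\xi\ge0$ we have
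$$2C(\xi-C)^2\le(\xi+2C)(\xi-C)^2=\xi^3-3C^2\xi+2C^3.$$
Therefore
$$\frac1k\sum_m(\xi_m-C)^2\to0.\tag{A.6}$$
It remains to show that Step 3 affected only $o(k)$ terms.

Fix $\delta>0$ and put $C_\delta=\int_{O_\delta^2}W\,d\pi$. The complement of $O_\delta^2$ has $\pi$-measure at most $\int_{O\setminus O_\delta}|f'|$, and $w^{1/3}$ is integrable with respect to $\mu_\pm$. Hence $C_\delta\to C$ as $\delta\to0$, uniformly over optimal $\pi$.

Let $\mathcal E_\delta$ consist of the terms of $\mathcal A'$ with both endpoints in $O_\delta$ and $\xi_m\ge C/2$. Applying (A.5) on $O_\delta^2$ and using (A.6), we get
$$\liminf|\mathcal E_\delta|/k\ge C_\delta/C.$$
On $O_\delta$ the function $w$ is bounded away from zero and infinity, so these terms have heights at least a positive constant times $1/k$. If $r\ge1$ of them share an endpoint, that point contributes at least $\kappa(r^3-r)/k\ge\kappa(r-1)/k$ to the difference between the two middle members of (A.4). Here $\kappa>0$ depends only on $f$ and $\delta$.

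This difference tends to zero. So $\mathcal E_\delta$ has $2|\mathcal E_\delta|-o(k)$ distinct endpoints. Letting $\delta\to0$, we see that $\mathcal A'$ has $2k-o(k)$ distinct endpoints.

All these points are endpoints in $\mathcal A$, which has at most $k$ terms. Consequently $k-o(k)$ terms of $\mathcal A$ share no endpoint with any other term and have no endpoint in $Z$. We select these terms. Step 3 does not touch them. They were not shortened by the intersection with $B_n$, since the ends of $B_n$ were moved into $Z$. They are therefore original terms of $g_n$, with unchanged heights and with endpoints moved by $o(1)$.

By (A.6) and the Cauchy–Schwarz inequality, the other $o(k)$ terms of $\mathcal A'$ satisfy $\sum h_mW(s_m,t_m)\to0$. Their total height on $O_\delta^2$ thus tends to zero. The mass of $\pi_n$ outside $O_\delta^2$ is asymptotically at most $\int_{O\setminus O_\delta}|f'|$, which is arbitrarily small. Hence the height measure of the selected terms converges to $\pi$. This proves assertion 1.

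A term in $\mathcal E_\delta$ starts in a rising piece and ends in a falling one, so its length exceeds $2\delta$. If it is selected, its original length exceeds $\delta$ for large $n$. Choosing $\delta$ so that $C_\delta/C>1-\epsilon/2$ for all optimal $\pi$ proves assertion 2. ∎

**Remark A.1.** Suppose that the selected terms are components of a probability mixture. Multiplying their height measure by $t-s$ shows that their part of the mixing distribution converges to $G_\pi$. Since $G_\pi$ has mass one, the whole mixing distribution converges to $G_\pi$.

**Proof of Theorem 3.1:** Let $G$ be the mixing distribution of $g_M^*/\int g_M^*$. The inequality $\log y\le y-1$ gives $\mathrm{KL}(G)\le I(g_M^*)$. On the other hand, $\mathrm{KL}(G)\ge I(f(\cdot\,;G))$ for every $G$. Both assertions now follow from Lemma A.1, Lemma A.2 with $B_n=[0,1]$ and $\tau_n=0$, and Remark A.1. ∎

### A.3 Properties of the maximum likelihood estimator

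Let $P$ and $P_n$ be the true and the empirical distribution. With probability one, for large $n$, the observations lie in $(0,1)$ and are at least $n^{-4}$ apart. Indeed, the probability of a smaller gap is at most $un^{-2}$.

Also, with probability one, for large $n$ and all intervals $J$,
$$|P_n(J)-P(J)|\le\sqrt{P(J)\zeta_n}+\zeta_n,\qquad\zeta_n=\frac{A\log n}n,\tag{A.7}$$
where $A$ is an absolute constant. To see this, apply Bernstein's inequality, with failure probability $2n^{-4}$, to the $O(n^2)$ intervals whose ends are quantiles of order $i/n$. Then use the Borel–Cantelli lemma, and approximate $J$ from inside and outside within probability $2/n$.

We fix a sample sequence with these properties and take $n$ large. The rest of the proof is deterministic. Write $M=M_n$ and
$$\lambda=\frac1n\log\frac1{2enc_n}\sim\frac{\gamma_n}n .$$
By Condition 3, $\lambda\to0$, $(\log n)^2/n=o(\lambda)$, and $c_n$ is eventually smaller than any power of $n$. We use $\eta_n$ for a sequence tending to zero that depends only on $f$ and $\{c_n\}$.

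**Lemma A.3.** *Let an interval $B\subset[0,1]$ be partitioned into $N$ intervals, on each of which the functions $g,g':B\to[n^{-5},n^5]$ are constant. Then*
$$\int_B\log\frac{g'}{g}\,dP_n-\int_B(g'-g)\,dx\ge(1-\eta_n)I_B(g)-(1+\eta_n)I_B(g')-\eta_n\lambda N.$$

**Proof:** Put $\psi=1_B\log(g'/g)$. With $P$ in place of $P_n$, the left side equals $I_B(g)-I_B(g')$. By (A.7) and the Cauchy–Schwarz inequality,
$$\Big|\int\psi\,d(P_n-P)\Big|\le\Big(N\zeta_n\int\psi^2\,dP\Big)^{1/2}+10N\zeta_n\log n.$$
For $b\ge0$ and $y\ge-b$ we have $y^2\le(2+b)(e^y-1-y)$. Taking $b=\log(un^5)$, and $y=\log(g/f)$ or $\log(g'/f)$, gives
$$\int\psi^2\,dP\le2(2+b)\{I_B(g)+I_B(g')\}.$$
Since $\zeta_n\log n=o(\lambda)$, the fluctuation is $o(1)\{I_B(g)+I_B(g')+\lambda N\}$. ∎

We remove the constraint on the total weight by the device of Silverman (1982). The fitted density $\hat f=f(\cdot\,;\hat G_n)$ maximizes
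$$\ell(g)=\frac1n\sum_i\log g(x_i)-\int g$$
over sums of at most $M$ terms on closed intervals of length at least $2c_n$. This is because the best multiple of any $g$ has integral one.

Deleting a component without observations increases $\ell$. So does shortening a component while keeping its height and its observations. Hence each component of $\hat f$ is of one of two kinds.

- A *spike* contains exactly one observation and has length $2c_n$.
- An *ordinary* component has two distinct observations as its endpoints.

Differentiating $\ell$ with respect to the height of a component on $J$ gives
$$\frac1n\sum_{x_i\in J}\frac1{\hat f(x_i)}=|J|.\tag{A.8}$$

Let $\hat g$ be the sum of the ordinary components. Let $\hat S$ index the observations covered by spikes, and put $\hat k=M-|\hat S|$. There are at most $\hat k$ ordinary components, all contained in $[0,1]$, and $\hat g\le n^4$. For a set $S$ of indices define
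$$L(g,S)=\frac1n\sum_{i\notin S}\log g(x_i)-\int g .$$
For $i\in\hat S$, (A.8) gives $\hat f(x_i)=1/(2nc_n)$. The spikes at $x_i$ therefore have total weight $1/n-2c_n\hat g(x_i)$, and
$$\ell(\hat f)\le L(\hat g,\hat S)+\lambda|\hat S|+2c_nn^5.\tag{A.9}$$

The next lemma says that each ordinary component has a price of about $\lambda$, because it could have been used as a spike.

**Lemma A.4.** *Let $j<M\le n$, let $g\in\mathcal U_j$ with $g\le n^5$, and let $|S|=|\hat S|$. Then*
$$L(g,S)-L(\hat g,\hat S)\le\lambda(j+1-\hat k)+\eta_n\lambda\,(|j+1-\hat k|+1).$$

**Proof:** Put $g'=g+n^{-1}1_{[0,1]}$. Add or remove $|j+1-\hat k|$ indices to turn $S$ into a set $S'$ of size $M-j-1$. Since $|\log g'(x_i)|\le6\log n$,
$$L(g',S')\ge L(g,S)-\frac{1+6|j+1-\hat k|\log n}n.$$
Close the intervals of $g'$ and lengthen them to $2c_n$ where necessary, keeping their heights. This adds at most $2c_nn^6$ to the integral. Then place a spike of weight $1/n$ at each $x_i$ with $i\in S'$. The resulting function is admissible, so
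$$\ell(\hat f)\ge L(g',S')+\lambda|S'|-2c_nn^6.$$
Comparing this with (A.9) proves the lemma. ∎

**Lemma A.5.** *If $M\le n$, each point $v$ belongs to at most $40\lceil(\hat g(v)/\lambda)^{1/3}\rceil$ ordinary components.*

**Proof:** Suppose that $v$ belongs to $q\ge1$ ordinary components. Their sum $r$ is unimodal, with maximum $h=\hat g(v)$. Put $p=\lceil(h/\lambda)^{1/3}\rceil$ and assume that $q>p$. We replace these components by $p$ terms through random rounding.

Let $y_l=h(l/p)^2$, let $\omega$ be uniform on $(0,1)$, and set
$$\tilde r=y_11\{r>0\}+\sum_{l=2}^p(y_l-y_{l-1})\,1\{r>y_{l-1}+\omega(y_l-y_{l-1})\}\in\mathcal U_p .$$
Where $0<r\le y_1$ we have $\tilde r=y_1\ge r$. Where $r>y_1$ we have
$$E_\omega\tilde r=r,\qquad\tilde r\ge r/4,\qquad(\tilde r-r)^2\le9hr/p^2.$$

Put $\tilde g=\hat g-r+\tilde r$. Since $\log(1+y)\ge y-2y^2$ for $y\ge-3/4$,
$$E_\omega\log\tilde g\ge\log\hat g-\frac{18h}{p^2\hat g}\quad\text{on }\{r>0\}.$$
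Elsewhere $\tilde g=\hat g$. Also $E_\omega\int\tilde g\le\int\hat g+h/p^2$.

The set $\{r>0\}$ is covered by two ordinary components, and $\hat f(x_i)=\hat g(x_i)$ for $i\notin\hat S$. Hence (A.8) gives
$$\frac1n\sum_{i\notin\hat S,\ r(x_i)>0}\frac1{\hat g(x_i)}\le2.$$
For some value of $\omega$, therefore,
$$L(\tilde g,\hat S)-L(\hat g,\hat S)\ge-37h/p^2\ge-37\lambda p.$$
Lemma A.4 with $j=\hat k-q+p$ now yields $(1-\eta_n)(q-p)\le37p+1$. Thus $q\le40p$. ∎

### A.4 Proof of Theorem 3.2

**Necessity.** The set $T^*$ is compact, and its elements have no atoms and no mass on the diagonal. If $M$ is bounded along a subsequence, $\hat G_n$ has an atom of mass at least $1/M$, and so cannot approach $T^*$.

Suppose instead that $M\ge\epsilon n$ along a subsequence, where $0<\epsilon<1$. Put $m=\min(M-1,n)$. Adding $m$ spikes of weight $1/n$ to $1_{[0,1]}$ shows that $\ell(\hat f)\ge\lambda m-1$. Since $L(\hat g,\hat S)\le4\log n$, (A.9) gives $|\hat S|\ge m-o(n)$. The spikes then have total weight at least $\epsilon-o(1)$. This mass approaches the diagonal, so convergence to $T^*$ again fails.

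**Sufficiency.** Assume that $M\to\infty$ and $M/n\to0$. Put
$$K_*=C(12\lambda)^{-1/3},\qquad K=\min(M-1,\lfloor K_*\rfloor),\qquad\Phi=\frac{C^3}{24K^2}+\lambda K.$$
Then $K\sim K_n\to\infty$ and $\Phi\to0$. Write $g^*=g_K^*$.

Our intermediate goal is to extract from the estimator objects $g_n,k_n,B_n,\tau_n$ as in Lemma A.2, with $k_n\le M+1$, such that
$$E_n+\lambda k_n\le(1+o(1))\Phi.\tag{A.10}$$
Arguing along subsequences, we may assume that either $M=O(K_*)$ or $M/K_*\to\infty$.

*Step 1. A global comparison.* Let
$$\sigma=M/n,\qquad\bar g=\hat g+\sigma1_{[0,1]},\qquad\rho=\sigma\log\frac{e(u+1)}\sigma.$$
Then $\rho\to0$ and $\rho=o(\lambda M)$. Since $|\hat S|\le n\sigma$ and $g^*/\bar g\le(u+1)/\sigma$,
$$L(g^*,\hat S)-L(\hat g,\hat S)\ge\int\log\frac{g^*}{\bar g}\,dP_n-\int(g^*-\bar g)\,dx-\rho.$$
Apply Lemma A.4 to the left side, and Lemma A.3 with $N\le4(\hat k+K)+1$ to the right side. Together with Lemma A.1, they give
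$$I(\bar g)+\lambda\hat k\le(1+o(1))(\Phi+\rho).\tag{A.11}$$
In particular, $\hat g\to f$ in measure and $\lambda\hat k\to0$.

If $M=O(K_*)$, then $M=O(K)$ and $\rho=o(\Phi)$. So (A.10) holds with $g_n=\bar g$, $k_n=\hat k+1$, $B_n=[0,1]$ and $\tau_n=0$.

*Step 2. A local comparison.* Suppose that $M/K_*\to\infty$. Then $K\sim K_*$ and $\Phi=O(\lambda K)$, and (A.11) gives $\hat k=o(M)$. Now $\rho$ may be much larger than $\Phi$. We therefore compare $\hat g$ with a function that agrees with it near $0$ and $1$.

Fix $\epsilon\in(0,1/2)$. Recall that $f(0)=f(1)=0$, that $\hat g\to f$ in measure, and that $K$ has the order $\lambda^{-1/3}$. By Lemma A.5 we can fix $\delta\in(0,\epsilon)$ with the following property. For large $n$ there are points
$$v\in(\delta/2,\delta),\qquad v'\in(1-\delta,1-\delta/2)$$
such that the numbers of ordinary components containing $v$ and containing $v'$ have a sum $q\le\epsilon K$. Put $B=[v,v']$, and let $k_B$ be the number of ordinary components meeting $B$.

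Fix $\tau\in(0,\epsilon)$ so small that $\tau\le\epsilon\,\phi(f(x),\tau)$ on $[\delta/2,1-\delta/2]$. With $E=I_B(\hat g\vee\tau)$ we then have
$$\int_B(\hat g\vee\tau-\hat g)\,dx\le\epsilon E.\tag{A.12}$$

The set $D=\{x\in(0,\delta/2):\hat g(x)\le\tau\}$ satisfies $\liminf P(D)>0$. It is a disjoint union of at most $4\hat k+1$ intervals, and $\hat k\zeta_n\to0$. So (A.7) gives $P_n(D)-P(D)\to0$. Since $|\hat S|=o(n)$, we can replace the indices $i\in\hat S$ with $x_i\in B$ by equally many indices outside $\hat S$ whose observations lie in $D$. Call the new index set $S$.

Define
$$g=\hat g\,1_{B^c}+g^*1_B .$$
A component meeting $B$ leaves a part to the left of $B$ only if it contains $v$, and a part to the right only if it contains $v'$. Thus $g\in\mathcal U_j$ with $j=\hat k-k_B+q+K$, and $j<M$ for large $n$.

Each newly excluded observation had contributed at most $\log\tau$ to $nL(\hat g,\hat S)$. This is at most $\log(\hat g\vee\tau)$ at the observation of $B$ that it replaces. Using (A.12), we obtain
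$$L(g,S)-L(\hat g,\hat S)\ge\int_B\log\frac{g^*}{\hat g\vee\tau}\,dP_n-\int_B(g^*-\hat g\vee\tau)\,dx-\epsilon E.$$
Apply Lemma A.4, where now $j+1-\hat k=K+q+1-k_B$. Apply also Lemma A.3 with $N\le4(k_B+K)+1$. The result is
$$(1-\epsilon-o(1))(E+\lambda k_B)\le(1+\epsilon+o(1))\Phi.$$
Letting $\epsilon\to0$ slowly proves (A.10). Here $g_n$ is the sum of the ordinary components meeting $B$, and $k_n=k_B$, $B_n=B$, $\tau_n=\tau$.

*Step 3. Conclusion.* By (A.10), $E_n\to0$, so Lemma A.2 applies. Pass to a subsequence along which
$$k_n/K\to x\in[0,\infty],\qquad(K/K_*)^3\to\beta\in[0,1].$$
Dividing (A.10) by $C^3/(24K^2)$ and using (A.2) gives
$$x^{-2}+2\beta x\le1+2\beta .$$
If $\beta=1$, this forces $x=1$. If $\beta<1$, then $K=M-1$ eventually, so $x\le1$. The left side is strictly decreasing on $(0,1]$, and again $x=1$.

Thus $k_n\sim K$. Since $\lambda K=O(K^{-2})$, (A.10) and (A.2) now give
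$$k_n^2E_n\to C^3/24.$$

Every term of $g_n$ is a component of $\hat G_n$, except possibly the term $\sigma1_{[0,1]}$, whose height tends to zero. By assertion 1 of Lemma A.2 and Remark A.1, every subsequence of $\hat G_n$ has a further subsequence converging to an element of $T^*$. Hence $\operatorname{dist}(\hat G_n,T^*)\to0$.

Finally, for fixed $\epsilon>0$ and large $n$, every component longer than $\epsilon$ is ordinary and meets $B_n$. Therefore $N_n(\epsilon)\le k_n\sim K_n$. Assertion 2 of Lemma A.2 supplies the matching lower bound as $\epsilon\downarrow0$, which proves (3.1). ∎

## References

Bennett, W. R. (1948). Spectra of quantized signals. *Bell System Tech. J.* **27**, 446–472.

Bouchitté, G., Jimenez, C. and Rajesh, M. (2002). Asymptotique d'un problème de positionnement optimal. *C. R. Math. Acad. Sci. Paris* **335**, 853–858.

Cambanis, S., Simons, G. and Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrsch. Verw. Gebiete* **36**, 285–294.

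Chen, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32**, 47–63.

Everitt, B. S. and Hand, D. J. (1981). *Finite Mixture Distributions*. Chapman and Hall, London.

Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10**, 401–414.

Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Ann. Statist.* **28**, 1105–1127.

Kanazawa, Y. (1992). An optimal variable cell histogram based on the sample spacings. *Ann. Statist.* **20**, 291–304.

Kogure, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* **15**, 1023–1030.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

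Nutz, M. and Wang, R. (2022). The directional optimal transport. *Ann. Appl. Probab.* **32**, 1400–1420.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* **39**, 44–48.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.* **9**, 225–228.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10**, 795–810.

Tanaka, K. and Takemura, A. (2005). Strong consistency of MLE for finite uniform mixtures when the scale parameters are exponentially small. *Ann. Inst. Statist. Math.* **57**, 1–19.

Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli* **12**, 1003–1017.
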